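# Two weak-contrast tuning curves determine the connectivity of a mean-field balanced ring with broadband input

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean response of a balanced network cannot separate selectivity inherited from its input from selectivity shaped by its connections. We prove that the diversity of single-neuron tuning can. We work in the Gaussian mean-field theory of balanced rings, with smooth, bounded and otherwise arbitrary transfer functions whose gain and mean gain are nonzero. We assume that responses are differentiable at zero contrast and that the mean weak-contrast response contains all high harmonics, as it does for von Mises input. Then the noise-free weak-contrast tuning curves of two neurons almost surely determine the entire connection kernel. The input, the neuron model and the positions of the two neurons may all be unknown. One neuron is not enough. The population distribution of responses also determines the input and, for Gauss–Rice or increasing transfer functions with Gaussian thresholds, the neuron model, up to explicit symmetries. Further results cover the cosine ring and, given sufficiently many independent stimuli, excitatory–inhibitory circuits.

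## Introduction

A neuron may be selective because its feedforward input is selective [1] or because recurrent connections make it so [2]. In the balanced state [3] this ambiguity is exact. The population profile solves a linear equation in which the connection kernel acts on the rates and cancels the drive [4, 5]. If the drive is not measured, a change of kernel can be offset by a change of drive.

Balanced networks also generate differences between neurons, because each cell sums a random sample of the others. Van Vreeswijk and Sompolinsky described this for binary neurons by a Gaussian input field that is correlated across stimuli [4]. Random connections alone can produce selectivity in this way [6], and linear theories give the distribution of its strength [7]. The Gauss–Rice neuron [8] made rate distributions of spiking networks explicit [9].

Soltanipour, Treue and Wolf carried this model to the ring [10]. They obtained the rate distribution at each angle for cosine connectivity, found that it depends on cellular dynamics, and proposed heterogeneity as a basis for circuit inference. They left aside the statistics of whole tuning curves and the heterogeneity of full-rank networks. Their proposal also raises a prior question: can different circuits generate the same heterogeneity? Sensitivity to the neuron model could be an obstacle, since an error in that model might imitate a change of connectivity.

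The closest work on inference does not settle this. Arakaki, Barello and Ahmadian fit parametric circuits to distributions of tuning curves numerically [11]. Kim et al. study identifiability of low-rank networks from population dynamics [12]. Dahmen et al. infer a spectral radius from pairwise covariances [13]. Wakhloo and Mizera recover effective synapses from high temporal frequencies of cross-correlations [14]. We know of no identifiability theorem for the connection kernel based on time-averaged single-neuron tuning with unknown input and unknown neurons.

Here we prove such a theorem within mean-field theory, for states that are differentiable at zero contrast, have nonzero gain, and respond at all high harmonics. We first solve the weak-contrast equations for every kernel. At high harmonics, after normalization, the neuron model survives only through one number. This allows two tuning curves to reveal the kernel, after which the remaining heterogeneity reveals the neuron. We then treat finitely many harmonics, including the cosine ring of [10], and several populations.

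## Results

### Neuron model and mean-field states

Angles lie on $\mathbb T=\mathbb R/2\pi\mathbb Z$ and stand for twice the orientation. Integrals and convolutions use normalized measure, and the $k$th harmonic of $f$ is $\int f(\theta)e^{-ik\theta}d\theta$.

Neuron $j$ projects to neuron $i$ with probability $\frac KN w(\phi_j-\phi_i)$ and weight $-J/\sqrt K$. The kernel $w$ is any probability density in $L^2(\mathbb T)$, and need not be even. Its harmonics satisfy $\sum|w_k|^2<\infty$ and $|w_k|<1$ for $k\ne0$. A stimulus of contrast $c\in[0,c_*]$ and angle $\theta$ supplies the drive $\sqrt K I_c(\theta-\phi_i)$, with $I$ continuous and positive. An order-one term depending on $c$ and $\theta-\phi_i$ may be added.

A neuron fires at rate $F_\omega(u,S)\ge0$. Here $u$ is its time-averaged current, $KS$ is its total presynaptic rate, and $\omega$ is a random cell parameter. We assume that $F_\omega$ is $C^2$ and is bounded together with its derivatives up to order two, uniformly in $\omega$ and $u$, for $S$ in compact subsets of $(0,\infty)$. The Gauss–Rice neuron with variable threshold is the example

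$$
F_\omega(u,S)=\nu_m\exp\Big[-\frac{(u-\Psi_0-\Delta\omega)^2}{2\sigma_V^2}\Big],\qquad \sigma_V^2=\frac{J^2S}{\tau_q},\qquad \omega\sim\mathcal N(0,1). \tag{1}
$$

For exponential synapses, $\tau_q=2(\tau_I+\tau_M)$ and $\nu_m=(2\pi\sqrt{\tau_I\tau_M})^{-1}$, where $\tau_I$ and $\tau_M$ are the synaptic and membrane time constants [10].

A *state* describes a neuron at position $0$. It is a mean-square continuous Gaussian field $U_c(\theta)$, independent of $\omega$, such that

$$
\boxed{\begin{aligned}
&R_c(\theta)=F_\omega\big(U_c(\theta),S_c(\theta)\big),\qquad \nu_c=\mathbb ER_c,\qquad S_c=w*\nu_c=I_c/J,\\
&\operatorname{Cov}\big(U_c(\theta),U_{c'}(\theta')\big)=J^2\int w(y)\,\mathbb E\big[R_c(\theta-y)R_{c'}(\theta'-y)\big]\,dy .
\end{aligned}} \tag{2}
$$

For equal stimuli these are the balance and self-consistency conditions of [10]. The extension across stimuli follows [4]. We take (2) as the model and place no further condition on the mean of $U$, which absorbs the order-one drive.

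A *recorded neuron* has the responses $R_c(\cdot-\Phi)$, where its position $\Phi$ is uniform, independent of $(U,\omega)$, and unobserved. Distinct recorded neurons are independent copies. With one population we choose the unit of current so that $J=1$.

We call a state *regular* if:

1. The blank drive $I_0$ and the blank current $U_0$ do not depend on $\theta$.
2. As $c\to0$, $(I_c-I_0)/c$ converges uniformly and $(U_c-U_0)/c$ converges in $L^2(\mathbb P\otimes d\theta)$.
3. The gain $\gamma=\partial_uF_\omega(U_0,S_0)$ is almost surely nonzero, and $g=\mathbb E\gamma\neq0$.

A dot denotes the derivative at $c=0$. Put $\eta=\partial_SF_\omega(U_0,S_0)$. The mean value theorem and dominated convergence give, in $L^2$,

$$
\dot R=\gamma\,\dot U+\eta\,(w*\dot\nu). \tag{3}
$$

We call $\dot R$ the *weak-contrast tuning curve*. The harmonics of $\dot U,\dot R,\dot\nu$ are written $u_k,r_k,n_k$. A regular state is *broadband* if $n_k\ne0$ for all large $k$. Since $\dot I=w*\dot\nu$, this holds whenever the tuned input contains all high harmonics.

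Write $q_0=\mathbb ER_0^2$ and $U_0=m_0+\sqrt{q_0}\,X$, with $X$ standard normal. Two constants of the blank state will be needed:

$$
\lambda=\mathbb E\gamma^2,\qquad \chi=\frac{\mathbb E[(R_0-R_*)\gamma X]}{\sqrt{q_0}},\quad\text{where } R_*=\frac{\mathbb E[R_0\gamma]}{g}. \tag{4}
$$

In random rate networks, $\lambda=1$ marks the onset of chaos [15]. Direct differentiation shows that $\chi$ is the derivative of $\mathbb EF_\omega(m+\sqrt aX,S_0)^2$ in $a$ at $a=q_0$, when $m$ is adjusted to keep the mean rate fixed.

We also use Price's formula [16]. For jointly Gaussian vectors $Y,Y'$ with fixed marginals, and $C^1$ functions with bounded gradients, the derivative of $\mathbb E[\varphi(Y)\tilde\varphi(Y')]$ in $\operatorname{Cov}(Y_a,Y'_b)$ is $\mathbb E[\partial_a\varphi(Y)\,\partial_b\tilde\varphi(Y')]$.

### Regular states and the population mean

Our first result shows that regular states exist, and that their mean response at small contrast says nothing about the kernel.

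**Proposition 1.** *Suppose a blank state satisfies condition 3, $\lambda<1$ and $|\chi|<1$. For every kernel $w$ and every continuous $\dot\nu$, there are $c_*>0$ and a regular state with $\nu_c=\nu_0+c\dot\nu$ for $c\le c_*$.*

*Proof.* Set $I_c=S_c=\nu_0+c\,w*\dot\nu$. The mean $m_c$ and variance $a_c$ of $U_c$ must solve

$$
\mathbb EF_\omega(m_c+\sqrt{a_c}X,S_c)=\nu_0+c\dot\nu,\qquad a_c=w*\mathbb EF_\omega(m_c+\sqrt{a_c}X,S_c)^2 .
$$

Linearize at $c=0$ and eliminate $m$ using $g\neq0$. What remains is the operator $1-\chi\,w*$, which is invertible on $C(\mathbb T)$. The implicit function theorem gives a $C^1$ curve $(m_c,a_c)$ in $C(\mathbb T)^2$. Shrink $c_*$ so that $\mathbb E(\partial_uF_\omega)^2\le\lambda_*<1$ at every stimulus.

Consider the continuous covariance kernels on $[0,c_*]\times\mathbb T$ with diagonal $a$. They form a complete metric space in the supremum norm, and the right side of the covariance equation in (2) maps this space into itself. By Price's formula and Cauchy–Schwarz, the map is a $\lambda_*$-contraction. Its fixed point defines a state. All iterates of $\sqrt a\otimes\sqrt a$ equal $q_0$ on pairs of blank stimuli, so $U_0$ does not depend on $\theta$.

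It remains to prove differentiability. Let $\delta(c)=\sup_\theta\operatorname{Var}(U_c(\theta)-U_0)$. If $U_c(\theta)$ and $U_0$ had their maximal covariance $\sqrt{a_cq_0}$, then $\mathbb E(R_c-R_0)^2$ would be $O(c^2)$. Their actual covariance is smaller by at most $\delta(c)/2$. Price's formula and (2) give $\delta(c)\le O(c^2)+\lambda_*\delta(c)$, so $\delta(c)=O(c^2)$.

Write $(U_c-U_0)/c=\mu^c+b^cX+V^c$, with $V^c$ centered and independent of $(X,\omega)$. The function $\mu^c$ converges uniformly. So does $b^c$, because $a_c-q_0=2c\sqrt{q_0}\,b^c+O(c^2)$. Taylor's formula gives, in $L^2$,

$$
(R_c-R_0)/c=\gamma(\mu^c+b^cX+V^c)+\eta\,(w*\dot\nu)+O(c).
$$

Apply (2) to the difference of two such quotients and integrate over $\theta$. Since $V^c-V^{c'}$ is independent of $\gamma$, we obtain $\|V^c-V^{c'}\|\le\sqrt\lambda\,\|V^c-V^{c'}\|+o(1)$ in $L^2(\mathbb P\otimes d\theta)$. Hence $V^c$ converges. ∎

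In the cosine ring of [10], $m_c$ has only the harmonics $0,\pm1$. The same proof gives a regular state there if $m_c$ and the first equation are restricted to these harmonics.

For von Mises input and connectivity with concentrations $0<\kappa_\mu<\kappa_p$, the harmonics $n_k$ are proportional to the ratios $B_k(\kappa_\mu)/B_k(\kappa_p)$ of modified Bessel functions. These are nonzero and decay geometrically, so Proposition 1 yields broadband states.

The hypotheses are easy to check for Gauss–Rice neurons. At the blank, $R_0=\nu_me^{-Z^2/2}$ with $Z\sim\mathcal N(h,v)$ and $v=(q_0+\Delta^2)/\sigma_V^2$. The gain is $\gamma=-R_0Z/\sigma_V$. Gaussian integration gives

$$
\begin{aligned}
\nu_0&=\frac{\nu_m}{\sqrt{1+v}}\,e^{-h^2/(2+2v)},& q_0&=\frac{\nu_m^2}{\sqrt{1+2v}}\,e^{-h^2/(1+2v)},\\
\lambda&=\frac{q_0}{\sigma_V^2}\Big(\frac{h^2}{(1+2v)^2}+\frac v{1+2v}\Big),\qquad&\chi&=\frac{q_0}{\sigma_V^2}\,\frac{h^2}{(1+v)(1+2v)^2}.
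\end{aligned} \tag{5}
$$

Condition 3 is equivalent to $h\ne0$, and then $0<\chi<\lambda$. So only $\lambda<1$ needs checking.

For $\Delta=0$, the blank equation is $v=\tau_qq_0/\nu_0$. When $|h|$ is large, the intermediate value theorem gives a root in $(0,1)$, and any such root is at most $\tau_q\nu_me^{-h^2/12}$. As $q_0/\sigma_V^2=v$, these low-rate states have $\lambda\to0$. As a numerical illustration, $\tau_I=5$ ms, $\tau_M=10$ ms and $\nu_0=5$ Hz give $\lambda\approx0.42$.

### Universality of the high harmonics

From now on the state is any regular state, whether or not it comes from Proposition 1. Gaussian regression gives $u_k=\mu_k+b_kX+V_k$, where $(V_k)$ is centered, Gaussian and independent of $(X,\omega)$. By (3),

$$
r_k=A_k+\gamma V_k,\qquad A_k=\gamma(\mu_k+b_kX)+\eta\,w_kn_k,\qquad \mathbb EA_k=n_k. \tag{6}
$$

Differentiating the covariance equation in one contrast, and then in both, gives

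$$
\sqrt{q_0}\,b_k=w_k\,\mathbb E[R_0A_k],\qquad b_k\bar b_l+\mathbb EV_k\bar V_l=w_{k-l}\,\mathbb Er_k\bar r_l . \tag{7}
$$

Now use $\mathbb E[(R_0-R_*)\gamma]=0$ and $\mathbb Er_k\bar r_l=\mathbb EA_k\bar A_l+\lambda\,\mathbb EV_k\bar V_l$. We obtain

$$
\boxed{\begin{aligned}
(1-\chi w_k)\,b_k&=q_0^{-1/2}\,w_kn_k\big(R_*+w_k\,\mathbb E[(R_0-R_*)\eta]\big),\\
g\,\mu_k&=n_k-b_k\,\mathbb E[\gamma X]-w_kn_k\,\mathbb E\eta,\\
(1-\lambda w_{k-l})\,\mathbb EV_k\bar V_l&=w_{k-l}\,\mathbb EA_k\bar A_l-b_k\bar b_l .
\end{aligned}} \tag{8}
$$

When $\lambda<1$ and $|\chi|<1$, these formulas give the whole law of $\dot R$ in closed form, for kernels of any rank.

Call a harmonic $k\ne0$ *admissible* if $n_k\neq0$ and $|\chi w_k|\le\frac12$. In a broadband state all large $k$ are admissible.

**Theorem 1.** *Consider a regular state with $n_k\ne0$ for some $k\neq0$. Then $0<\lambda<1$, and $r_k\neq0$ almost surely for every such $k$. Put*

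$$
s^2=\frac{\lambda}{1-\lambda},\qquad \rho_j=\frac{(1-\lambda)w_j}{1-\lambda w_j}.
$$

*There is a centered Gaussian sequence $\zeta_k=\bar\zeta_{-k}$, independent of $(X,\omega)$, such that for admissible $k,l$,*

$$
\boxed{\begin{aligned}
r_k&=\frac{n_k}{g}\big[\gamma\,(1+s\zeta_k)+e_k\big],\qquad |e_k|\le C(1+|X|)\,|w_k|,\\
\big|\mathbb E\zeta_k\bar\zeta_l-\rho_{k-l}\big|&\le C|w_{k-l}|\big(|w_k|+|w_l|\big)+C|w_k||w_l| .
\end{aligned}} \tag{9}
$$

*The constant $C$ does not depend on $k$ or $l$.*

*Proof.* Clearly $\lambda\ge g^2>0$. Cauchy–Schwarz in (7) gives $|b_k|^2\le|w_k|^2\,\mathbb E|A_k|^2$. So if $k\ne0$ and $n_k\neq0$, then

$$
(1-\lambda)\,\mathbb E|V_k|^2\ge(1-|w_k|^2)\,\mathbb E|A_k|^2>0 .
$$

Hence $\lambda<1$ and $V_k$ has no atoms. Since $\gamma\ne0$, it follows that $r_k\neq0$ almost surely.

For admissible $k$, the first two lines of (8) show that $b_k$ and $\mu_k-n_k/g$ are $O(|w_kn_k|)$. Thus $A_k=(n_k/g)(\gamma+e_k)$ with the stated bound. Define $\zeta_k=gV_k/(sn_k)$ and substitute in the third line of (8). The covariance bound follows from $|1-\lambda w_{k-l}|\ge1-\lambda$. ∎

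The expansion $\rho_j=(1-\lambda)(w_j+\lambda w_j^2+\lambda^2w_j^3+\cdots)$ has a simple reading. A neuron receives randomly weighted copies of the population tuning curve along paths of every length. The positions of these copies leave their trace in the correlations between its harmonics.

### Connectivity from two tuning curves

The unknown input enters the leading term of (9) only through $n_k$, which all neurons share. Comparing two neurons removes it, much as two channels remove an unknown source in blind identification [17].

**Theorem 2.**

*(a) There is one Borel map which, in every regular broadband state, almost surely sends the weak-contrast tuning curves of two recorded neurons to the kernel $w$, the number $\lambda$, and their relative position $\Phi-\Phi'$.*

*(b) No Borel map of one such curve returns $w$ almost surely in every regular broadband state. This remains true if $w$ is known to be one of two given kernels.*

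*Proof of (a).* Primes mark the second neuron. Put $\psi=\Phi-\Phi'$, $G=\gamma/\gamma'$ and $z_k=1+s\zeta_k+e_k/\gamma$. For large $k$, the ratio of the two recorded harmonics is

$$
t_k=G\,e^{-ik\psi}\,z_k/z'_k .
$$

*Step 1: averaging over harmonics.* Fix $j\ge1$. Let $(\xi_0,\xi_j)$ be circular complex Gaussian with unit variances and $\mathbb E\xi_j\bar\xi_0=\rho_j$, and let $(\xi_0',\xi_j')$ be an independent copy. By (9), which also controls $\mathbb E\zeta_k\zeta_l=\mathbb E\zeta_k\bar\zeta_{-l}$, the blocks $Y_k=(\zeta_k,\zeta_{k+j},\zeta'_k,\zeta'_{k+j})$ converge in law to $(\xi_0,\xi_j,\xi'_0,\xi'_j)$. Moreover,

$$
|\mathbb E\zeta_k\bar\zeta_l|+|\mathbb E\zeta_k\zeta_l|\le C\big(|w_{k-l}|+|w_{k+l}|+|w_k||w_l|\big).
$$

Since $\sum|w_k|^2<\infty$, the sum of this bound over $1\le k,l\le L$ is $O(L^{3/2})$. For smooth compactly supported $\varphi$, Price's formula then gives

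$$
\operatorname{Var}\Big(\frac1L\sum_{k\le L}\varphi(Y_k)\Big)=O(L^{-1/2}).
$$

Chebyshev's inequality and Borel–Cantelli give almost sure convergence along fourth powers $L$. Boundedness of $\varphi$ fills the gaps. A countable family of test functions shows that the empirical law of the $Y_k$ converges weakly, almost surely.

Also $e_k/\gamma\to0$, and the limiting denominators vanish with probability zero. Hence the empirical law of $(z_k/z_k',\,z_{k+j}/z'_{k+j})$ converges to the law of $(T_0,T_j)$, where

$$
T_i=\frac{1+s\xi_i}{1+s\xi_i'},\qquad i\in\{0,j\}.
$$

Almost surely this holds for all $j$ at once.

*Step 2: relative position.* Write $\operatorname{sgn}z=z/|z|$. By Step 1,

$$
M_j:=\lim_{L\to\infty}\frac1L\sum_{k\le L}\operatorname{sgn}\frac{t_{k+j}}{t_k}=e^{-ij\psi}\,\Big|\mathbb E\operatorname{sgn}\frac{1+s\xi_j}{1+s\xi_0}\Big|^2 .
$$

As $j\to\infty$ we have $\rho_j\to0$, so the expectation tends to $|\mathbb E\operatorname{sgn}(1+s\xi_0)|^2$. This is positive, because $\mathbb E\operatorname{Re}\operatorname{sgn}(x+s\xi_0)$ is strictly increasing in real $x$ and vanishes at $x=0$. Therefore $e^{-i\psi}=\lim_jM_{j+1}/M_j$.

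Knowing $\psi$, we can read the law of $(GT_0,GT_j)$ from the sequence $e^{ik\psi}t_k$.

*Step 3: the gain ratio and $\lambda$.* For $a\ge0$, averaging over the phase of $\xi_0$ gives

$$
\mathbb E\frac a{a+\xi_0}=\mathbb P(|\xi_0|<a)=1-e^{-a^2}.
$$

The variable $1/|a+\xi_0|$ is integrable, and $\xi_j-\rho_j\xi_0$ is centered and independent of $\xi_0$. Consequently

$$
\mathbb E\,\frac{a+\xi_j}{a+\xi_0}=1-(1-\rho_j)\,e^{-a^2}. \tag{10}
$$

The reciprocal ratio obeys the same formula with $\bar\rho_j$.

Put $\varepsilon=e^{-1/s^2}\in(0,1)$. Then $\mathbb E[GT_0]=G(1-\varepsilon)$ and $\mathbb E[1/(GT_0)]=(1-\varepsilon)/G$. These two numbers determine $\varepsilon$ and $G$, and hence the law of $(T_0,T_j)$.

*Step 4: the kernel.* The pairs $\xi^\pm=(\xi'\pm\xi)/\sqrt2$ are again independent copies of $\xi$, and

$$
W_i:=\frac{1-T_i}{1+T_i}=\frac{\xi_i^-}{\sqrt2/s+\xi_i^+}.
$$

Apply (10) with $a=0$, $a=\sqrt2/s$ and $a=1/s$. By independence,

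$$
\begin{aligned}
\mathcal A_j&:=\mathbb E[W_j/W_0]=(1-\varepsilon^2)\rho_j+\varepsilon^2|\rho_j|^2,\\
\mathcal B_j&:=\mathbb E[T_j/T_0]=(1-\varepsilon)^2+2\varepsilon(1-\varepsilon)\operatorname{Re}\rho_j+\varepsilon^2|\rho_j|^2 .
\end{aligned}
$$

Both are known, and the quadratic terms cancel in their difference. Therefore

$$
\boxed{\;\lambda=\frac1{1-\log\varepsilon},\qquad
\rho_j=1+\frac{\operatorname{Re}\mathcal A_j-\mathcal B_j}{(1-\varepsilon)^2}+i\,\frac{\operatorname{Im}\mathcal A_j}{1-\varepsilon^2},\qquad
w_j=\frac{\rho_j}{1-\lambda+\lambda\rho_j}.\;} \tag{11}
$$

Every operation used is Borel, and none depends on the circuit.

*Proof of (b).* Fix two kernels and a blank state as in Proposition 1. Every sequence with $n_0=0$, $n_{-k}=\bar n_k$ and $0<|n_k|\le e^{-k}$ for $k\geq1$ gives a regular broadband state for either kernel. By (8), $r_0=0$ and the recorded harmonics are $n_kx_k$, where the law of $(x_k)_{k\ge1}$ depends on the kernel but not on $(n_k)$.

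By Theorem 1, $x_k\ne0$ almost surely. Choose $D_k>0$ so that $\mathbb P\big(\big|\log|x_k|\big|>D_k\big)\le2^{-k}/10$ for both kernels. Draw the $n_k$ independently, with uniform phase and with $\log|n_k|$ uniform on $[-k-10\cdot2^kD_k,\,-k]$.

With probability at least $9/10$, all $\big|\log|x_k|\big|\le D_k$. Multiplication by such a sequence changes the law of $(n_k)$ by at most $\sum_k2^{-k}/10=1/10$ in total variation. So for either kernel, the law of the data is within $1/5$ of the law of $(n_k)$. The two laws of the data are thus within $2/5$ of each other. An almost surely correct map would make them mutually singular. ∎

### Recovering the input and the neuron model

Once the kernel is known, (2) gives the variance of the hidden current. The rate distribution then measures the transfer function.

**Theorem 3.** *Suppose two regular broadband states give the same law to the responses $(R_c(\cdot-\Phi))_{c\le c_*}$ of a recorded neuron. Measure currents in each circuit in units of its own $J$. Then the circuits have the same $w$ and $\lambda$ and, after one rotation, the same drive $I_c$. In addition:*

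*(a) If both have Gauss–Rice neurons, they have the same $\nu_m$, $\tau_q$ and $\Delta^2$. With exponential synapses, they have the same unordered pair $\{\tau_I,\tau_M\}$.*

*(b) Suppose their neurons have the form $f(u-\Delta\omega,S)$ and $\tilde f(u-\tilde\Delta\omega,S)$, with $\omega$ standard normal and $\partial_uf,\partial_u\tilde f>0$. Then $\tilde\Delta^2=\Delta^2$, and there is a function $\vartheta$ such that $\tilde f(u,S)=f(u+\vartheta(S),S)$ for all $u$ and every value $S$ taken by $S_c(\theta)$.*

*Proof.* The weak-contrast curve is a limit in probability of difference quotients. Its joint law with the responses is therefore the same in both circuits. Theorem 2 gives equality of $w$ and $\lambda$.

Let $\hat\psi(y,y')$ be the relative position returned by Theorem 2 for recorded curves $y,y'$. By Fubini's theorem, for almost every reference curve $y'$, the variable $\Phi-\hat\psi(y,y')$ is almost surely constant. Choose a $y'$ that works in both circuits. In each of them, $\Phi$ is then the same function of the data, up to an additive constant. So after one rotation the unshifted responses $R$ have the same law. By continuity, the law of $R_c(\theta)$ agrees at every stimulus. In particular, $I_c=S_c=w*\nu_c$ and $a_c=w*\mathbb ER_c^2$ agree.

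(a) The essential supremum of $R_0$ is $\nu_m$, so the law of $Z^2=2\log(\nu_m/R_0)$ is known. Its mean $h^2+v$ and variance $4h^2v+2v^2$ determine $h^2$ and $v$. From $\lambda=\mathbb E[R_0^2Z^2]/\sigma_V^2$ and $\sigma_V^2=\nu_0/\tau_q$ we get

$$
\boxed{\;\tau_q=\frac{\lambda\,\nu_0}{2\,\mathbb E[R_0^2\log(\nu_m/R_0)]},\qquad \Delta^2=\frac{v\,\nu_0}{\tau_q}-q_0 .\;} \tag{12}
$$

With exponential synapses, $\tau_I$ and $\tau_M$ are the roots of $\tau^2-\frac12\tau_q\tau+(2\pi\nu_m)^{-2}$.

(b) At each stimulus, the law of $R_c(\theta)$ determines its quantiles. It therefore determines the increasing function

$$
Q_{c,\theta}(x)=f\big(m_c(\theta)+x\sqrt{a_c(\theta)+\Delta^2},\,S_c(\theta)\big),
$$

where $m_c=\mathbb EU_c$. At the blank, $\lambda(q_0+\Delta^2)=\mathbb EQ_0'(X)^2$, which determines $\Delta^2$. Hence $u\mapsto f(m_c(\theta)+u,S_c(\theta))$ is the same in both circuits. The two transfer functions differ by a shift, and strict monotonicity shows that this shift depends only on $S$. ∎

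The remaining ambiguities are real. The law of the data is unchanged if all currents are rescaled together with $J$, if the drive is rotated, or if $\tau_I$ and $\tau_M$ are exchanged. It is also unchanged by any $C^2$ shift $\vartheta$, since $U-\vartheta(S)$ is then a state for $\tilde f$.

### Finitely many harmonics

With a population of neurons, a few harmonics can replace the infinite average in Theorem 2. The powers $|r_k|^2$ do not depend on position, so no alignment is needed.

**Corollary 1.** *In a regular state, for positive admissible $k,l$,*

$$
\frac{\mathbb E|r_k|^2|r_l|^2}{\mathbb E|r_k|^2\;\mathbb E|r_l|^2}
=\frac{\mathbb E\gamma^4}{\lambda^2}\Big[1-(1-\lambda)^2+\frac{(1-\lambda)^2}{|1-\lambda w_{k-l}|^2}\Big]+O\big(|w_k|+|w_l|+|w_{k+l}|\big). \tag{13}
$$

*Suppose $w$ is an even trigonometric polynomial of degree at most $d$, and $n_k\ne0$ for $d<k\le2d+2$. Then the powers at these harmonics determine $\lambda$ and $w$, and $M$ recorded neurons estimate them with error $O_P(M^{-1/2})$.*

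*Proof.* By (9) and Wick's formula, up to the stated error, the left side equals

$$
\frac{\mathbb E\gamma^4}{\lambda^2}\Big[1+\frac{2s^2\operatorname{Re}\rho+s^4|\rho|^2}{(1+s^2)^2}\Big],\qquad \rho=\rho_{k-l}.
$$

The fraction in the bracket is $|1-\lambda+\lambda\rho|^2-(1-\lambda)^2$, and $1-\lambda+\lambda\rho=(1-\lambda)/(1-\lambda w_{k-l})$. This proves (13).

In the polynomial case the error vanishes for $k,l>d$. Lag $d+1$ gives the prefactor, and lag $0$ then gives $\lambda$. Lag $j$ gives $w_j$, because $1-\lambda w_j$ is real and positive. These formulas are smooth in the moments, so the central limit theorem gives the rate. ∎

For a polynomial kernel, harmonics above $d$ must be driven by the order-one part of the input. The cosine ring of [10] has no such input, so it needs a separate argument.

### Cosine modulated rings with Gauss–Rice neurons

In this network two numbers per neuron are enough: its blank rate and the amplitude of its first harmonic.

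**Theorem 4.** *Consider regular states of Gauss–Rice rings with $w(y)=1+2p\cos y$, $0<p\le\frac12$, and $\dot I=I_1\cos\theta$, $I_1>0$. Within this class, the joint law of $(R_0,|r_1|)$ determines $p$, $\nu_m$, $\tau_q$, $\Delta^2/J^2$, $I_0/J$ and $I_1/J$.*

*Proof.* As before, the law of $R_0$ gives $\nu_m$, $h^2\ne0$, $v$, $q_0$ and $I_0=\nu_0$. We have $n_1=I_1/(2p)>0$, so $0<\chi<\lambda<1$ by Theorem 1 and (5). By (8), the numbers $b_1$, $\mu_1$ and $H=\mathbb E[R_0r_1]$ are real.

Equation (3) reads

$$
r_1=-R_0Z\,Y,\qquad Y=\frac{u_1}{\sigma_V}-\frac{pn_1}{2\nu_0}Z .
$$

Since $w_2=0$, equation (7) shows that $\operatorname{Re}u_1$ and $\operatorname{Im}u_1$ are independent, each with variance $\frac12\mathbb E|r_1|^2$. Also $\operatorname{Cov}(Z,u_1)=pH/\sigma_V$. Therefore

$$
Y=\alpha+\beta Z+\sqrt{v_1}\,G_1+i\sqrt{v_2}\,G_2,
$$

where $\alpha,\beta$ are real, $G_1,G_2$ are standard normal, $Z,G_1,G_2$ are independent, and

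$$
v_2=\frac{\mathbb E|r_1|^2}{2\sigma_V^2},\qquad v_2-v_1=\frac{p^2H^2}{\sigma_V^4\,v},\qquad \beta=p\Big(\frac H{\sigma_V^2v}-\frac{n_1}{2\nu_0}\Big). \tag{14}
$$

Changing the signs of both $Z$ and $Y$ flips $h$ and $\alpha$ and leaves (14) unchanged. So we may take $h>0$.

The data give the law of $(Z^2,|Y|^2)$. As $t\to0$, the conditional Laplace transform of $|Y|^2$ given $Z^2=t^2$ tends to

$$
x\mapsto\big[(1+2xv_1)(1+2xv_2)\big]^{-1/2}\exp\Big(-\frac{x\alpha^2}{1+2xv_1}\Big).
$$

Its logarithmic derivative is rational. Each nonzero $v_i$ contributes a residue $-\frac12$ at $-1/(2v_i)$, and the exponential contributes no residue. Since $v_1\le v_2$, both variances are determined. The first equation in (14) gives $\sigma_V^2$. Hence $\tau_q=\nu_0/\sigma_V^2$ and $\Delta^2=v\sigma_V^2-q_0$ are known.

Next,

$$
\mathbb E\big[|Y|^2\,\big|\,Z^2=t^2\big]=v_1+v_2+\alpha^2+\beta^2t^2+2\alpha\beta\,t\tanh(ht/v).
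$$

The functions $1$, $t^2$ and $t\tanh(ht/v)$ are linearly independent, so $(\alpha,\beta)$ is known up to a common sign. The condition $n_1=-\mathbb E[R_0Z(\alpha+\beta Z)]>0$ fixes this sign. Thus $n_1$ and $H=-\mathbb E[R_0^2Z(\alpha+\beta Z)]$ are known.

If $H\neq0$, the second equation in (14) gives $p$. If $H=0$, the third does. Finally, $I_1=2pn_1$. ∎

### Excitatory and inhibitory populations

Let there be $P$ populations. Population $b$ projects to population $a$ with kernel $w^{ab}$ and weight $J_{ab}/\sqrt K$, where $J_{ab}\ne0$ may have either sign. The transfer function of population $a$ depends on $u$ and on the $P$ rates $w^{ab}*\nu^b$. In the covariance equation for $U^a$, the right side of (2) becomes a sum over $b$, with $J_{ab}^2$, $w^{ab}$ and $R^b$ in place of $J^2$, $w$ and $R$.

We use $P$ families of stimuli with a common blank, and require regularity for each family and population. The cell type of a recorded neuron is known, but its position is not. Let $N_k$ be the $P\times P$ matrix of $k$th harmonics of the mean weak-contrast responses, with one row per population and one column per family. Define the effective couplings $\lambda_{ab}=J_{ab}^2\,\mathbb E\gamma_a^2$.

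**Theorem 5.** *Suppose a regular state has $N_k$ invertible for all large $k$. Suppose a second regular state gives, in each population, the same joint law to the $P$ weak-contrast curves of a recorded neuron. Then, after rotating the positions within each population, the two circuits have the same kernels $w^{ab}$ and the same effective couplings $\lambda_{ab}$.*

*Proof.* Put $\epsilon_k=\max_{a,b}|w_k^{ab}|$. Equations (6) and (7) hold with sums over presynaptic populations. They also hold for any complex linear combination of the stimulus families, and the combination may depend on $k$.

Suppose the mean responses $n_k^b$ to such a combination are bounded. The first-order equations give

$$
\max_a|b^a_k|\le C\epsilon_k\big(1+\max_a|\mu^a_k|+\max_a|b^a_k|\big),\qquad |\mu^a_k-n^a_k/g_a|\le C(|b^a_k|+\epsilon_k).
$$

So for large $k$ we have $b_k^a=O(\epsilon_k)$ and

$$
r_k^a=\gamma_a\big(n_k^a/g_a+V_k^a\big)+O\big(\epsilon_k(1+|X|)\big). \tag{15}
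$$

*Recovery with known positions.* In the first circuit, let $r_k^{a\beta}$ be the response to the combination given by column $\beta$ of $N_k^{-1}$. Its mean is $\delta_{a\beta}$. Define the matrices

$$
(\Pi_{kl})_{a\beta}=\mathbb E\,r_k^{a\beta}\,\overline{r_l^{a\beta}},\qquad(\Lambda_j)_{ab}=\lambda_{ab}w_j^{ab},\qquad D=\operatorname{diag}\big(\mathbb E\gamma_a^2/g_a^2\big).
$$

The covariance equation and (15) give $(1-\Lambda_j)\Pi_{k+j,k}\to D$ as $k\to\infty$. Since $D$ is invertible, so is $1-\Lambda_j$. Thus $\Pi_{k+j,k}$ converges to $\Pi^{(j)}=(1-\Lambda_j)^{-1}D$. As $\Lambda_j\to0$,

$$
\boxed{\;D=\lim_{j\to\infty}\Pi^{(j)},\qquad\Lambda_j=1-D\,\big(\Pi^{(j)}\big)^{-1}.\;} \tag{16}
$$

The laws of the unshifted curves therefore determine all $\lambda_{ab}$ and $w^{ab}$. It remains to show that these laws agree in the two circuits, up to rotations.

*Recovery of positions.* Fix $a$. In both circuits, combine the stimuli using column $a$ of the first circuit's $N_k^{-1}$. The second moments $\mathbb E|r_k^b|^2$ do not depend on position, so they agree in the two circuits. They are bounded, because $\Pi_{kk}$ converges. Hence (15) holds in both circuits, and the covariance equation gives $|\mathbb EV^a_k\bar V^a_l|\le C(\epsilon_{k-l}+\epsilon_k\epsilon_l)$.

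The Gaussian polynomial $L^{-1}\sum_{k\le L}V_k^ae^{ik\psi}$ thus has variance $O(L^{-1/2})$ at every $\psi$. By Bernstein's inequality, its supremum is at most twice its maximum on a uniform grid of $100L$ points. A union bound and Borel–Cantelli show that it tends to zero uniformly, almost surely. So for a recorded neuron of population $a$, uniformly in $\psi$,

$$
\mathcal M_L(\psi):=\frac1L\sum_{k\le L}e^{ik(\psi-\Phi)}r_k^a=\frac{\gamma_a}{g_a}\cdot\frac1L\sum_{k\le L}n_k^ae^{ik(\psi-\Phi)}+o(1).
$$

The left side is a function of the recorded data. Say that such a sequence of functions *peaks at* $\phi$ if its maximum modulus has a positive limit, while it tends to zero uniformly outside every neighborhood of $\phi$.

In the first circuit $n_k^a=1$, so $\mathcal M_L$ peaks at $\Phi$. By equality of laws, $\mathcal M_L$ almost surely peaks at some point $\hat\Phi$ in the second circuit too. There the deterministic polynomials $L^{-1}\sum_{k\le L} n_k^ae^{ik\psi}$ must peak at $\hat\Phi-\Phi$, which is therefore a constant. Shifting each recorded curve by its peak shows that the unshifted laws agree up to a rotation. ∎

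## Discussion

For regular broadband states of the mean-field theory, the inference proposed in [10] has a unique answer up to the symmetries listed after Theorem 3. The dependence of heterogeneity on cellular dynamics does not confound connectivity. High harmonics reveal the kernel without knowledge of the neuron, and rate distributions then reveal the neuron within the two classes considered. For Gauss–Rice neurons with exponential synapses, time-averaged rates alone determine the pair of membrane and synaptic time constants. Because the kernel and the drive are recovered separately, inherited and recurrently shaped selectivity can be told apart.

These are identifiability results for an idealized measurement. We have assumed the mean-field equations and noise-free weak-contrast curves. For smooth stimuli the high harmonics are small, and a finite network can follow the Gaussian theory only over a limited range of harmonics. Corollary 1 and Theorem 4 trade angular resolution for the number of neurons and are closer to experimental use.

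Two questions remain open. We do not know whether tuning curves at one fixed nonzero contrast determine the circuit when both the neuron model and the input are unknown. We have also assumed that neurons at the same position receive the same tuned drive. Random feedforward connections would add a second covariance term to (2), and separating it from the recurrent term would require a model of the feedforward circuit.
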